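# Budgeted Adaptive Influence Maximization under Independent Cascades: NP-Hardness Below 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In budgeted adaptive influence maximization (BAIM), every node of a graph has a cost. A policy buys seeds one at a time, observes each cascade, and never spends more than a budget $B$. Under the independent cascade model with full-adoption feedback, the guarantee given by Guo et al. for their MAPLE algorithm is at most $(1-1/e)/2$. The natural target for improvement is $1-1/e$. Up to an arbitrarily small loss, this is the optimal ratio both for the budgeted problem without adaptivity and for the adaptive problem with unit costs.

We show that the combined problem is strictly harder. There is a constant $\epsilon_0>0$ for which approximating the optimal spread of BAIM within $1-1/e-\epsilon_0$ is NP-hard. Hence no polynomial-time policy attains this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The result holds on acyclic graphs in which all affordable nodes but one have unit cost. It also holds on acyclic graphs with three cost values in which every node is affordable. The constant $\epsilon_0$ is extremely small, and we do not determine the optimal ratio.

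## 1 INTRODUCTION

Influence maximization (IM) asks for seed users whose cascades reach as much of a social network as possible [11]. Two refinements bring the problem closer to an actual campaign: users charge different prices, and the advertiser can watch one cascade before paying for the next. Guo, Feng, Zhang and Wang [10] study both together as the BAIM problem. They state the ratio $\frac{\beta}{1+\beta}(1-e^{-\alpha})$ for MAPLE, where $\alpha,\beta\le1$ measure the accuracy of two subroutines. With exact subroutines this is about $0.316$.

How far can this be improved? Under the independent cascade (IC) model, neither refinement alone changes the approximability of IM. With costs and no feedback, one guesses a few seeds and completes the solution greedily, which gives $1-1/e-\epsilon$ [13, 17]. With feedback and unit costs, adaptive greedy gives the same ratio [9]. It does so with arbitrary costs too, provided that the budget need only hold in expectation. To our knowledge, the only approximation hardness known for BAIM is the bound $1-1/e+\epsilon$ inherited from maximum coverage [8, 11]. One might therefore expect some adaptive form of guessing to close the gap.

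We prove that it cannot. An adaptive optimum may learn from its cheap seeds whether an expensive seed is worth buying, and this information is useful only while enough budget remains. We build instances in which an efficient policy cannot obtain the information in time without losing influence elsewhere.

The instances have two classes of unit-cost seeds. The optimum loses essentially nothing by buying the first class before the second. A policy that cannot solve an embedded NP-hard problem approaches the ratio $1-1/e$ only by buying the two classes in proportion throughout the campaign. Seeds of the first class also have a small chance of starting a cascade that makes all remaining cheap seeds useless. In that event the best use of the budget is one expensive node, which is affordable only during the first one percent of the spending. A policy that keeps the classes in proportion usually sees the cascade too late. A policy that hurries the first class loses more than it gains.

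Our contributions are as follows.

- We prove that BAIM under the IC model is NP-hard to approximate within a constant strictly below $1-1/e$ (Theorem 3.1). One affordable node of non-unit cost suffices.
- We design an IC gadget whose spread is governed by the order of its inputs. An exact identity shows that two such gadgets penalize departures from the proportional schedule (Lemma 3.7).
- We extend the hardness to instances in which no node costs more than the budget (Section 4.3).

## 2 PRELIMINARIES

We write $\rho=1-1/e$, and $\mathrm{Po}(z)$ for a Poisson variable of mean $z$. Table 1 lists the main notation.

**Table 1: Frequently used notations.**

| Notation | Description |
|---|---|
| $B$, $\mathrm{OPT}$ | the budget and the optimal expected spread |
| $r$, $M_j$, $g_j$ | the parameters of a column gadget |
| $M$, $W$ | $M=M_1-1$ and $W=100M+3/2$ |
| $\mathrm{val}(w)$ | the value of a word $w$ received by a column |
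| $x_1,x_2$ | the progress made on the two classes of seeds |
| $\Psi$ | the value of a schedule |
| $n_s$, $f_s$ | the number of purchases in a star $s$, and its score |

### 2.1 Influence Propagation and Feedback

Let $G=(V,E)$ be a directed graph with $n$ nodes. In the IC model, each edge is independently *live* with a given probability and *blocked* otherwise. A node is *active* if a seed reaches it along live edges. Under *full-adoption feedback*, a policy sees, after each seed, the state of every edge leaving an active node. Given any history, the unseen edges remain independent with their original probabilities.

### 2.2 Budgeted Adaptive Influence Maximization

**Definition 2.1 (BAIM [10]).** An instance consists of $G$, its edge probabilities, positive rational node costs and a budget $B$. A possibly randomized policy is *feasible* if its seeds cost at most $B$ in every execution. $\mathrm{OPT}$ is the largest expected number of active nodes under a feasible policy.

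As in [10], a node may cost more than $B$. We call it *affordable* if it does not.

**Node weights.** We first give nodes weights and count the activated weight. Unspecified weights are zero. Our weights are bounded and have a common denominator of polynomial magnitude, so they can be removed in the usual way [7]. If the weighted graph has $n_0$ nodes, take a multiple $\Lambda\ge n_0/\epsilon$ of that denominator. To a node of weight $x$, attach $\Lambda x$ new *followers* by edges of probability one. As long as no follower is seeded, the number of active nodes divided by $\Lambda$ exceeds the activated weight by an amount in $[0,\epsilon]$.

### 2.3 Existing Results

A *Label Cover* instance is a bipartite graph with sides $U$ and $Y$, together with alphabets $\Sigma,\Sigma'$ and a map $\mathrm{pr}_{uy}:\Sigma\to\Sigma'$ for each edge $uy$. A labeling assigns a symbol of $\Sigma$ to each $u$ and a symbol of $\Sigma'$ to each $y$. It *satisfies* $uy$ if $\mathrm{pr}_{uy}$ sends the label of $u$ to that of $y$. We use the following standard consequence of the PCP theorem and parallel repetition.

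**Theorem 2.2 ([2, 8, 15]).** *For every $\eta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from instances in which no labeling satisfies more than an $\eta$ fraction (NO). This holds for graphs that are regular on each side, with degrees and alphabet sizes bounded in terms of $\eta$.*

## 3 OUR LOWER BOUND

**Theorem 3.1.** *There is a constant $\epsilon_0>0$ such that, given a BAIM instance under the IC model and a number $T\ge1$, it is NP-hard to distinguish $\mathrm{OPT}\ge T$ from $\mathrm{OPT}\le(\rho-2\epsilon_0)T$. This holds on each of the following classes of acyclic instances.*

*(i) Every path has at most four edges, one node costs $0.99B$, and every other node costs $1$ or $B+1$.*

*(ii) Every node costs $1$, $0.99B$ or $B$.*

**Corollary 3.2.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no feasible policy with polynomial expected running time has expected spread at least $(\rho-\epsilon_0)\mathrm{OPT}$ on all instances of either class.*

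Indeed, the spread lies in $[0,n]$, so polynomially many simulations of such a policy would distinguish the two cases. Note that deleting the node of cost $0.99B$ from class (i) leaves a problem that adaptive greedy approximates within $\rho-\epsilon$ for every fixed $\epsilon>0$.

This section develops the gadgets. Section 4 gives the reduction and proves the theorem.

### 3.1 The Column Gadget

Fix integers $r\ge1$ and $\Gamma\ge2$. Define

$$M_{r+2}=0,\qquad M_{r+1}=1,\qquad M_j=\Gamma M_{j+1}^2\quad(1\le j\le r).$$

Put $g_j=M_j-M_{j+1}$, $M=M_1-1$ and $N=\Gamma^2M_1$. Then $g_1+\dots+g_r=M$ and $g_{r+1}=1$.

A *column* has $M_1N$ nodes called *rows*, each of weight $1/N$. Each row has $r+1$ private in-neighbors, called its *gates* of levels $1,\dots,r+1$. The edge from a level-$j$ gate to its row is blocked with probability $M_{j+1}/M_j$.

A *shot* of level $j$ is aimed at a set of at most $M_jN$ rows and activates their level-$j$ gates. A full shot of level $j$ on fresh rows gains weight $g_j$ in expectation. It fails on about $M_{j+1}N$ rows, which is the capacity of the next level. The levels of the shots received by a column, in order, form its *word*.

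**Definition 3.3 (Value of a word).** Read the word $w$ with a counter, called the *depth*, that starts at $0$. At depth $d<r$, the letter $d+1$ is an *advance* and increases the depth by one. No other letter changes the depth. Let $d$ be the final depth. A letter is *counted* if it exceeds $d$ and no advance follows it. Then

$$\mathrm{val}(w)=\min\Big\{M_1,\ \sum_{j=1}^{d}g_j+\sum_{\text{counted letters }j}g_j\Big\},$$

where the second sum is over occurrences.

**Example 3.4.** For $r=1$, the words $12$, $21$ and $22$ have values $M+1$, $M$ and $2$. In the word $21$, the first shot cannot be aimed at the rows on which the second will fail, so almost all of it is wasted.

The next lemma shows that the value bounds what any adaptive choice of aims can achieve.

**Lemma 3.5.** *(a) If the word is $1,2,\dots,r+1$, the shots can be aimed adaptively so that they activate expected weight at least $M+1-r/\Gamma$. For the word $1,2,\dots,r$, the bound is $M-r/\Gamma$.*

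*(b) Suppose that a bounded number of shots are fired, with their number, levels and aims chosen adaptively. The weight they activate is at most $\mathrm{val}(w)+\xi$, where $\xi\ge0$ is a random variable with $\mathbb E[\xi]\le(r+2\,\mathbb E|w|)/\Gamma$.*

The rapid growth of the $M_j$ makes the effect of a wasted shot negligible even in comparison with $g_{r+1}=1$. The proof is in the appendix.

### 3.2 Balanced Schedules

In a NO instance, a typical column will receive its letters almost as a Poisson process.

**Lemma 3.6.** *Let $z,x$ be continuous, piecewise linear, nondecreasing functions of time that start at $0$ and end at $Z,X$. Let the letters arrive as independent Poisson processes, with intensity $dz$ for each of $1,\dots,r$ and intensity $\frac34dx$ for $r+1$. Then*

$$\mathbb E[\mathrm{val}(w)]\le M(1-e^{-Z})+\frac34\int e^{z-Z}\,dx+X\cdot\mathbb P[\mathrm{Po}(Z)\ge r].$$

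The proof is in the appendix. The first term does not depend on timing, and the last vanishes as $r$ grows. We use the middle term to control the order of purchases.

A *schedule* is a polygonal path $(x_1,x_2)$ from $(0,0)$ to a point $(X_1,X_2)$, nondecreasing in both coordinates. Set

$$z_1=\frac{3x_1+x_2}{4},\qquad z_2=\frac{x_1+3x_2}{4},$$

and let $Z_1,Z_2$ be their final values. The *value* of the schedule is

$$\Psi=M\big[(1-e^{-Z_1})+(1-e^{-Z_2})+98(1-e^{-X_2})\big]+\tfrac34J,$$

$$J=\int\big(e^{z_1-Z_1}dx_1+e^{z_2-Z_2}dx_2\big).$$

The schedule is *skewed* if $X_1>21/20$, or if $x_1-x_2>1/20$ at some point. Put $W=100M+3/2$ and $\kappa=10^{-7}$. The diagonal schedule ending at $(1,1)$ has value exactly $\rho W$.

**Lemma 3.7.** *For every $\epsilon>0$ there is $M^*$ such that, for $M\ge M^*$, every schedule with $X_1+99X_2\le300$ satisfies*

$$\Psi-\frac Me(X_1+99X_2-100)\le\rho W+\epsilon-\kappa\cdot\mathbf 1[\text{the schedule is skewed}].\tag{1}$$

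*Proof.* The function $\varphi(z)=1-e^{-z}-(z-1)/e$ has its unique maximum $\rho$ at $z=1$. Since $Z_1+Z_2=X_1+X_2$, the left side of (1) equals

$$M\big[\varphi(Z_1)+\varphi(Z_2)+98\varphi(X_2)\big]+\tfrac34J.$$

The bracket is at most $100\rho$, with equality only at $X_1=X_2=1$. Also $J\le X_1+X_2\le300$.

Let $\zeta\in(0,1/20)$, to be fixed below in terms of $\epsilon$. If $\max_t|X_t-1|\ge\zeta$, then by compactness the bracket is below $100\rho$ by a constant depending only on $\zeta$. In this case (1) holds for all large $M$.

Otherwise $Z_1,Z_2\ge1-\zeta$. Substitute $\mu=(x_1+x_2)/2$ and $\nu=(x_1-x_2)/2$, so that $z_1=\mu+\nu/2$ and $z_2=\mu-\nu/2$. Then

$$e^{z_1}dx_1+e^{z_2}dx_2=d\big(4e^{\mu}\cosh(\nu/2)\big)-2e^{\mu}\cosh(\nu/2)\,d\mu.$$

Writing $\bar\mu,\bar\nu$ for the final values, we obtain

$$J\le e^{\zeta-1}\big[4e^{\bar\mu}\cosh(\bar\nu/2)-2e^{\bar\mu}-2-2R\big],\qquad R=\int e^{\mu}\big(\cosh(\nu/2)-1\big)d\mu\ge0.$$

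As $\zeta\to0$, we have $(\bar\mu,\bar\nu)\to(1,0)$, and the part of this bound that does not involve $R$ tends to $2\rho$. For small enough $\zeta$, therefore,

$$\tfrac34J\le\tfrac32\rho+\epsilon-\frac{3}{2e}R.$$

If the schedule is skewed, then $\nu>1/40$ at some point, because $X_1<21/20$. The function $\nu$ is 1-Lipschitz in $\mu$ and starts at $0$. Hence $\nu\ge1/80$ on a $\mu$-interval of length $1/80$. This gives $R\ge\frac1{80}\cdot\frac12\cdot160^{-2}$, and so $3R/(2e)>\kappa$. □

## 4 REDUCTION FROM LABEL COVER

### 4.1 Construction

**Constants.** Put $\lambda=\kappa/200$ and $\epsilon=\lambda/1000$. Choose the following in order.

1. An integer $r$ with $300\,\mathbb P[\mathrm{Po}(300)\ge r]\le\epsilon$.
2. An integer $\Gamma\ge500(r+1)/\epsilon$ so large that $M\ge M^*$.
3. An integer $k\ge700(r+1)^2M_1/\epsilon$. Put $K=100k$.
4. $\eta=\epsilon/(900K^4M)$ and $\delta=\lambda/M$.

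Take a Label Cover instance from Theorem 2.2 with this $\eta$, and set $B=K|U|$.

**Stars and items.** A *star* is a tuple $s=(y,u_1,\dots,u_K)$ in which each $u_i$ is a neighbor of $y\in Y$. An *item* is a triple $(i,u,a)\in[K]\times U\times\Sigma$, and $i$ is its *index*. The item *belongs to* $s$ if $u_i=u$, and its *color* in $s$ is $\mathrm{pr}_{uy}(a)$. By regularity, each item belongs to a $1/|U|$ fraction of the stars. The indices form two classes, $I_1=\{1,\dots,k\}$ and $I_2=\{k+1,\dots,K\}$.

**Patterns.** A random *pattern of type* $t\in\{1,2\}$ is drawn as follows. Choose the class $I_t$ with probability $3/4$, and the other class otherwise. Starting at a uniform index of the chosen class, assign the levels $1,2,\dots$ to cyclically consecutive indices of that class. Stop at level $r+1$ if the class is $I_t$, and at level $r$ otherwise. We view this law as the uniform distribution on a multiset $\mathcal P_t$ of size $396k$.

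**The graph.** For each star $s$, create the following objects. Below, $(i,\chi)$ denotes the index and color of an item belonging to $s$.

- For each type $t$ and each map $h:\Sigma'\to\mathcal P_t$, a *column*. The item fires a shot of level $j$ at this column if the pattern $h(\chi)$ assigns level $j$ to $i$.
- For each map $h:\Sigma'\to I_2$, a *plain node*. The item activates it if $h(\chi)=i$.
- For each map $h:\Sigma'\to I_1$, a *ticket*. The item activates it if $h(\chi)=i$.

Divide the row weights by the total number of columns of their type, so that each type has total weight $M+1$. The plain nodes share the weight $98M$ equally. Rows and plain nodes together have weight $100M+2$.

For each item and each way of aiming all of its shots, create a node of cost $1$. It has edges of probability one to the corresponding gates, plain nodes and tickets. Seeding such a node is a *purchase* of the item. The same item may be purchased several times with different aims.

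Finally, add two nodes.

- The *hub* has edges of probability one to all rows and plain nodes. Each ticket has an edge to the hub, whose probability is $\delta$ divided by the number of tickets.
- The *expensive node* is isolated, has weight $60M$ and costs $0.99B$.

All other nodes, including the hub and the followers, cost $B+1$. An item belongs to a constant number of stars and has a constant number of ways to aim, so the construction takes polynomial time. After followers are attached, it belongs to class (i).

### 4.2 Correctness Analysis

**Lemma 4.1.** *In the YES case, some feasible policy activates expected weight at least $W+59\lambda$.*

*Proof.* Let $a_u$ be the labels of a satisfying labeling. The *basic policy* purchases the $B$ items $(i,u,a_u)$ in increasing order of $i$. Every star then has one purchase of each index, and all of them have the same color $\chi$. Hence all plain nodes are activated, and the first $B/100$ purchases activate all tickets.

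The column of $h$ receives the levels of the single pattern $h(\chi)$. They arrive in increasing order unless the pattern wraps around, which happens for at most an $r/k$ fraction of the columns. Aim the shots as in Lemma 3.5(a). Without any help from the hub, the expected weight is at least

$$98M+2\left(M+\frac34-\frac r\Gamma-\frac{rM_1}{k}\right)\ge W-2\epsilon.$$

After $B/100$ purchases, the hub is active with probability at least $1-e^{-\delta}\ge\delta(1-\delta)$. In that event, spend the remaining budget on the expensive node instead. This loses nothing and adds $60M$. The total is at least $W-2\epsilon+60\lambda(1-\delta)\ge W+59\lambda$. □

For the NO case, consider any sequence of purchases. The *score* $f_s$ of a star is the sum of three terms:

- the average of $\mathrm{val}$ over its columns of type 1;
- the same average for type 2;
- $98M$ times the fraction of its plain nodes that the purchases activate.

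Let $f$ be the average of $f_s$ over all stars. It depends only on the sequence of items.

**Lemma 4.2.** *In the NO case, for every sequence of at most $B$ purchases there is $b\in[0,1]$ such that the following hold.*

*(a) $f\le\rho W+4\epsilon-\kappa b$.*

*(b) The sequence activates at most a $0.66+b$ fraction of the tickets. Its first $B/100$ purchases activate at most a $0.07+b$ fraction.*

*(c) If the sequence has at most $B/100$ purchases, then $f\le M+1$.*

The idea is that purchases of different indices almost never share a color, so they act independently on a random column. Lemmas 3.6 and 3.7 then apply star by star, and $b$ is essentially the fraction of stars with a skewed schedule or too many purchases. The proof is in the appendix.

We state the next lemma in a form that Section 4.3 can reuse.

**Lemma 4.3.** *Assume the NO case, and let the hub activate an arbitrary fixed set $A$ of rows and plain nodes. Every feasible policy activates expected weight at most $\rho W+29\lambda+5\epsilon$. If $A$ is empty, the bound is $\rho W+5\epsilon$.*

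*Proof.* Define the *quiet run* by blocking all ticket edges, while keeping the other edges and the policy's random choices. Let $F$ be the weight of rows and plain nodes activated in this run.

A star has at most $K$ purchases on average. Each of them fires at no more than an $(r+1)/k$ fraction of the star's columns of either type. The average word length is thus at most $100(r+1)$. By Lemma 3.5(b),

$$F\le f+\xi,\qquad \xi\ge0,\qquad\mathbb E[\xi]\le402(r+1)/\Gamma\le\epsilon.\tag{2}$$

Condition on all randomness except the ticket edges. This fixes the quiet run. The true run agrees with it until a ticket with a live edge is activated.

Suppose first that the quiet run buys the expensive node. It then makes at most $B/100$ purchases. By Lemma 4.2(c), the conditional expected weight of the true run is at most

$$60M+(M+1)+\xi+\delta(100M+2)\le\rho W+\xi.$$

Now suppose that it does not. Let $p$ be the conditional probability that the hub becomes active, and $p'$ the probability that this happens within the first $B/100$ purchases. Only in the latter event can the true run buy the expensive node. Its conditional expected weight is therefore at most

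$$(1-p)F+p(100M+2)+60Mp'\le\rho W+(1-p)(F-\rho W)+37Mp+60Mp'.$$

Lemma 4.2(b) gives $p\le\delta(0.66+b)\le1/2$ and $p'\le\delta(0.07+b)$. By (2) and Lemma 4.2(a), the last expression is at most

$$\rho W+4\epsilon+\xi-\frac{\kappa b}{2}+\lambda(29+97b)\le\rho W+29\lambda+4\epsilon+\xi.$$

Taking expectations proves the first claim.

If $A$ is empty, regard the ticket edges as random choices of the policy and apply (2) to the true run. By Lemma 4.2(a) and (c), its weight is at most $\max\{\rho W+4\epsilon,\ 61M+1\}+\xi$. This proves the second claim. □

*Proof of Theorem 3.1(i).* Attach followers and put $T=\Lambda(W+59\lambda)$. In the YES case, $\mathrm{OPT}\ge T$. In the NO case,

$$\mathrm{OPT}\le\Lambda(\rho W+29\lambda+6\epsilon)\le\Lambda(\rho W+30\lambda).$$

Since $59\rho>37$, this is at most $\rho T-7\lambda\Lambda$. The claim follows with $\epsilon_0=\lambda/(W+1)$, which does not depend on the instance. □

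### 4.3 Making Every Node Affordable

The hub is the only unaffordable node of large influence. We reduce its influence with a branching process, in which no single node is likely to start the large cascade.

*Proof of Theorem 3.1(ii).* Let $n_1$ be the number of rows and plain nodes. Delete the hub's outgoing edges. Make the hub the root of a complete binary out-tree of depth $D=\lceil\log_2n_1\rceil+D_0$, where $D_0$ is a large constant. Each tree edge has probability $11/20$. Each leaf has an edge of probability $q=(20/21)^D$ to every row and plain node. Give cost $B$ to the tree nodes and to all nodes that previously cost $B+1$.

The number $L$ of leaves reached from the hub is generation $D$ of a Galton–Watson process with mean $1.1$ and survival probability $40/121\approx0.331$. For a supercritical process with bounded offspring, the generation size divided by its mean converges almost surely to a limit that is positive on survival [12]. Hence both $\mathbb P[L>0]$ and $\mathbb P[L\ge1.08^D]$ tend to $40/121$.

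Let $A$ be the set of rows and plain nodes reachable from the hub. If $L\ge1.08^D$, some row or plain node is missed with probability at most $n_1\exp(-1.02^D)$. For large $D_0$, therefore, $A$ contains all these nodes with probability at least $0.32$, and it is nonempty with probability at most $0.34$.

A tree node of height $\ell$ reaches a given row or plain node with probability at most $2^\ell q$. This probability is also at most that of surviving $\ell$ generations. For large $D_0$, one of these two bounds is below $1/2$ for every $\ell$. Every other node of cost $B$ activates expected weight at most $M$. A node of cost $B$ must be the only seed, so buying one yields expected weight at most $50M+1<\rho W$.

In the NO case it thus suffices to consider policies that buy no node of cost $B$. Condition on the new edges and apply Lemma 4.3. After followers are attached,

$$\mathrm{OPT}/\Lambda\le\rho W+0.34\cdot29\lambda+6\epsilon\le\rho W+10\lambda.$$

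In the YES case, follow the basic policy, and switch to the expensive node if the hub has activated all rows and plain nodes after $B/100$ purchases. This gives

$$\mathrm{OPT}/\Lambda\ge W-2\epsilon+0.32\cdot60\lambda(1-\delta)\ge W+19\lambda.$$

Since $19\rho>12$, the claim follows with $T=\Lambda(W+19\lambda)$ and the same $\epsilon_0$. □

## 5 RELATED WORKS

Kempe et al. [11] formulate IM and observe that it contains maximum coverage, whose threshold $1-1/e$ is due to Feige [8]. Khuller et al. [13] and Sviridenko [17] attain this ratio under a knapsack constraint by partial enumeration. Baliga et al. [5] determine the exact ratio of the cheaper non-adaptive rule that compares greedy with the best singleton. That result concerns one algorithm, whereas Corollary 3.2 applies to all efficient policies.

Golovin and Krause [9] introduce adaptive submodularity and establish it for the IC model with full-adoption feedback. Adaptive maximization with costs is studied by Parthasarathy [14], by Amanatidis et al. [1] for non-monotone objectives, and by Guo et al. [10] for IM. The IC objective is adaptive monotone, adaptive submodular, and submodular in every realization. Theorem 3.1 therefore shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, these properties together do not yield an adaptive version of Sviridenko's theorem. For unit costs, de Azevedo and Hennebelle [4] prove that the adaptivity gap can approach $(3+\sqrt5)/2$. This limits non-adaptive policies only.

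Our reduction borrows several ideas. Indexing objects by maps on colors is Feige's partition system [8]. Poisson limits of such systems are used for concave coverage problems by Barman et al. [6]. Directing later selections at earlier failures is the usual source of adaptivity gaps [3], and objectives that depend on the order of selections are studied by Streeter and Golovin [16]. The new ingredients are the column gadget, the schedule inequality of Lemma 3.7, and their conflict with the deadline that a hard budget creates.

## 6 CONCLUSION

We have shown that BAIM under the IC model is NP-hard to approximate within a constant strictly below $1-1/e$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient refinement of MAPLE can therefore recover the ratio that is available with costs alone or with adaptivity alone. Our separation is qualitative, because $\epsilon_0$ is doubly exponentially small in $r$. Finding a numerically significant gap, and determining the exact threshold, remain open.

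## A MISSING PROOFS

### A.1 Proof of Lemma 3.5

We use repeatedly that a binomial variable with at most $M_1N$ trials has mean absolute deviation at most $\sqrt{M_1N}=N/\Gamma$.

**Part (a).** Aim the first shot at all rows. For $j\ge2$, aim shot $j$ at the rows on which shot $j-1$ failed, discarding any excess over $M_jN$. The number of these failures is dominated by a binomial variable of mean $M_jN$. Hence each shot discards expected weight at most $1/\Gamma$.

A row remains inactive only if it is discarded or the last shot fails on it. A shot of level $r+1$ never fails. A shot of level $r$ fails on expected weight at most $M_{r+1}=1$. Both bounds follow.

**Part (b).** Let $d$ be the final depth. Let $F_i$ be the set of rows whose edges of levels $1,\dots,i$ are all blocked, with $F_0$ the set of all rows. Then $|F_i|$ is binomial with mean $M_{i+1}N$. We divide the activated rows into three groups.

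*Rows outside $F_d$.* Their weight is at most

$$M_1-M_{d+1}+\frac1N\sum_{i=1}^r\big||F_i|-M_{i+1}N\big|.$$

Here $M_1-M_{d+1}=\sum_{j\le d}g_j$, and the remaining term has expectation at most $r/\Gamma$.

*Rows of $F_d$ first activated by a counted shot.* Given the history, the number of rows newly activated by a level-$j$ shot is dominated by a binomial variable of mean $g_jN$. The positive excess of their weight over $g_j$ thus has conditional expectation at most $1/\Gamma$. Sum these excesses over all shots, counted or not. The weight of this group is then at most the sum of $g_j$ over the counted letters, plus an error of expectation at most $\mathbb E|w|/\Gamma$.

*The other activated rows of $F_d$.* Call a shot of level $j$ *premature* if it is fired at a depth $i\le j-2$. Call a row *lucky* for this shot if the shot is aimed at it, its level-$(i+1)$ gate is still inactive, and the edge of that gate is blocked. That edge has not been observed. The conditional expected weight of the rows that are lucky for the shot is therefore at most

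$$M_j\cdot\frac{M_{i+2}}{M_{i+1}}\le\frac{M_{i+2}^2}{M_{i+1}}=\frac1\Gamma.$$

We claim that every row in the third group is lucky for some shot. Such a row lies in $F_d$, so the shot that activated it has level above $d$. That shot is not counted, so an advance follows it. It was therefore fired at a depth below $d$ and was premature.

Take the earliest premature shot aimed at the row, and let $i<d$ be the depth at that time. Any earlier shot of level $i+1$ was fired at a depth below $i$, since otherwise it would have been an advance. Such a shot was premature, and so it was not aimed at this row. The row's level-$(i+1)$ gate is thus inactive. Its edge is blocked because $i+1\le d$. This proves the claim, and the third group has expected weight at most $\mathbb E|w|/\Gamma$.

Let $\xi$ be the sum of the three errors. The activated weight is also at most $M_1$, so it is at most $\mathrm{val}(w)+\xi$. □

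### A.2 Proof of Lemma 3.6

Drop the truncation at $M_1$ and compute the expected coefficient of each $g_j$. Below depth $r$, advances occur with intensity $dz$. Hence the depth at progress $z$ has the law of $\min\{r,\mathrm{Po}(z)\}$.

Let $j\le r$. A letter $j$ arriving at progress $z$ is counted exactly when the current depth is at most $j-2$ and no advance follows. Given the past, the latter event has probability $e^{-(Z-z)}$. The expected coefficient of $g_j$ is therefore

$$\mathbb P[\mathrm{Po}(Z)\ge j]+\int_0^Z\sum_{i=0}^{j-2}\frac{e^{-z}z^i}{i!}\,e^{-(Z-z)}dz=\mathbb P[\mathrm{Po}(Z)\ge j]+e^{-Z}\sum_{i=1}^{j-1}\frac{Z^i}{i!}=1-e^{-Z}.$$

These levels contribute $M(1-e^{-Z})$ in total.

A letter $r+1$ is counted exactly when no advance follows it. At progress $z$, this has probability at most $e^{z-Z}+\mathbb P[\mathrm{Po}(Z)\ge r]$. Integrating against $\frac34dx$ and using $g_{r+1}=1$ completes the proof. □

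### A.3 Proof of Lemma 4.2

Let $n_s$ be the number of purchases belonging to $s$. Its average over the stars is at most $B/|U|=K$. A star is *crowded* if $n_s>3K$. It has a *clash* if two of its purchases have different indices and the same color.

**Step 1: Clashes are rare.** Let $A_{i,u}$ be the set of labels $a$ for which $(i,u,a)$ is purchased. Fix $i\ne i'$ and draw a labeling as follows. Each $u$ takes a uniform label from $A_{i,u}$. Each $y$ chooses a uniform neighbor $u'$ and takes the projection of a uniform label from $A_{i',u'}$. If a set is empty, an arbitrary label is used.

For a uniform edge $uy$, the triple $(y,u,u')$ has the law of $(y,u_i,u_{i'})$ in a uniform star. If that star is not crowded and has a clash between $i$ and $i'$, the edge is satisfied with probability at least $(3K)^{-2}$. Such stars thus form at most a $9K^2\eta$ fraction. Summing over $i,i'$, the uncrowded stars with a clash form a fraction at most

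$$9K^4\eta=\frac{\epsilon}{100M}.\tag{3}$$

**Step 2: Repeats are not worth their cost.** In this step and the next, fix an uncrowded star without a clash. A purchase is a *repeat* if an earlier purchase in the star has the same index and color. A repeat activates no new plain node or ticket of the star. In each column, it fires at the same level as the earlier purchase.

Let $w$ be the word of a column, and let $w'$ be obtained by deleting the letters of repeats. We claim that

$$\mathrm{val}(w)\le\mathrm{val}(w')+M_2(|w|-|w'|).$$

If $w$ contains the letter $1$, then so does $w'$, and both values lie in $[M_1-M_2,M_1]$. Otherwise every letter is counted, and each contributes at most $M_2$. This proves the claim. Consequently each repeat adds at most $2(r+1)M_2/k\le M/(ek)$ to $f_s$.

**Step 3: The other purchases follow a schedule.** Define the schedule of $s$ from its non-repeat purchases, taken in order. A purchase from $I_1$ increases $x_1$ by $1/k$, and one from $I_2$ increases $x_2$ by $1/(99k)$. There are $k(X_1+99X_2)\le300k$ such purchases.

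Their colors are distinct, so they act independently on a uniformly random column of type $t$. Consider a purchase whose segment of the schedule has increments $\Delta z_t$ and $\Delta x_t$. By the definition of patterns, it fires at each level $j\le r$ with probability $\Delta z_t$, and at level $r+1$ with probability $\frac34\Delta x_t$.

These probabilities sum to some $p\le(r+1)/k$. A Bernoulli variable and a Poisson variable of mean $p$ can be coupled so that they differ with probability at most $p^2$. Coupling segment by segment, the word $w'$ agrees with the Poisson word of Lemma 3.6 except with probability $300(r+1)^2/k$.

The same coupling bounds the activated fractions of the star's plain nodes and tickets by

$$1-e^{-X_2}+\frac1k\qquad\text{and}\qquad1-e^{-X_1}+\frac{X_1}{k},\tag{4}$$

respectively. Since $\mathrm{val}\le M_1$, the coupling errors add at most $700(r+1)^2M_1/k\le\epsilon$ to the score. The last terms of Lemma 3.6, for the two types together, add at most $300\,\mathbb P[\mathrm{Po}(300)\ge r]\le\epsilon$. With Step 2, this gives

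$$f_s-\frac{M}{ek}(n_s-K)\le\Psi-\frac Me(X_1+99X_2-100)+2\epsilon.\tag{5}$$

**Step 4: Averaging.** Call a star *good* if it is not crowded, has no clash, and its schedule is not skewed. Let $b$ be the fraction of stars that are not good, and put

$$H_s=f_s-\frac{M}{ek}(n_s-K)-\rho W.$$

By (5) and Lemma 3.7, $H_s\le3\epsilon$ for good stars, and $H_s\le3\epsilon-\kappa$ for the other uncrowded stars without a clash. Since $f_s\le100M+2$, crowded stars have $H_s\le-\kappa$, and all stars have $H_s\le100M-\kappa$. By (3), the average of $H_s$ is at most $4\epsilon-\kappa b$. The average of $n_s-K$ is at most zero, which proves (a).

For (b), a good star has $X_1\le21/20$. By (4), at most a $0.66$ fraction of its tickets are activated. Now consider the point $(x_1,x_2)$ that its schedule has reached after the first $B/100$ purchases of the whole sequence. The fraction of its tickets activated by then is at most $x_1\le x_2+1/20$. At that time a star has received at most $k$ purchases on average. Hence the sum of $x_2$ over the good stars, divided by the number of all stars, is at most $1/99$. Since $1/99+1/20<0.07$, and the other stars contribute at most $b$, part (b) follows.

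For (c), $\mathrm{val}(w)$ is at most the sum of $g_j$ over all letters of $w$. In this bound on the score of a star, a purchase from $I_1$ contributes at most $(M+1)/k$. A purchase from $I_2$, including its plain nodes, contributes at most $(M+1+98M)/(99k)\le(M+1)/k$. With at most $B/100$ purchases, the average of $n_s$ is at most $k$. Hence $f\le M+1$. □
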